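# Stochastic Gradient Descent on Separated Classes: Which Kernels Give Exponential Convergence Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the strong low-noise condition, stochastic gradient descent in a reproducing kernel Hilbert space has exponentially small excess classification error, provided that the space contains the minimizer of the surrogate risk. We determine for which kernels this proviso can be replaced by mere separation of the two classes. For a radial kernel on $\mathbb R^d$, $d\ge2$, with non-increasing spectral density $S$, the answer is decided by the integral $\int_1^\infty \log^+(1/S(t))\,t^{-2}dt$. If it is finite, stochastic gradient descent on the hinge loss converges exponentially on every separated low-noise distribution. If it is infinite, then for every calibrated convex loss there is a noisy halfspace problem with a margin on which no value of the regularization parameter gives the Bayes classifier. The Laplace and Matérn kernels are of the first kind, and the Gaussian kernel is of the second. For the Gaussian kernel we also find the worst-case rate of averaged stochastic gradient descent after $T$ iterations. It is $T^{-\Theta(1/\log\log T)}$, slower than every power of $T$.

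## 1 Introduction

A classifier is usually trained on a convex surrogate risk and judged by its classification error. The second quantity can converge much faster than the first. When the conditional label probabilities stay away from $1/2$, which is called the *strong low-noise condition*, the excess classification error can be exponentially small in the sample size (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007).

Pillaud-Vivien et al. (2018) proved such a rate for kernel stochastic gradient descent (SGD) with the squared loss. Nitanda and Suzuki (2019) proved it for smooth classification losses, with the logistic loss and the Gaussian kernel as their main example. Later work covers random features (Yashima et al., 2021) and multiclass problems (Vigogna et al., 2022).

The kernel results need a hypothesis that ties the distribution to the kernel. Typically the minimizer of the surrogate risk must lie in the reproducing kernel Hilbert space (RKHS), or the regularized minimizer is assumed to have the right sign. Nitanda and Suzuki asked whether the membership assumption can be removed, and whether the hinge loss can be treated.

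The natural replacement for membership is that the two classes are *separated*. A universal kernel then represents the Bayes classifier with a margin, so one might expect every universal kernel to work. The closest result is due to Cabannes and Vigogna (2023). They prove exponential rates for the empirical hinge-loss minimizer under a lower bound on the mass of small balls and a source condition, and they verify the latter for the Laplace kernel on separated classes. To our knowledge, no universal kernel had been shown to fail for the hinge loss.

**Our contribution.** We give a necessary and sufficient condition on the kernel, among radial kernels with non-increasing spectral density in dimension at least two.

- If the logarithmic integral of the spectral density is finite, hinge-loss SGD converges exponentially on every separated low-noise distribution, for all small regularization parameters (Theorem 1). No condition on the marginal or on the smoothness of the label probabilities is needed.
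- If the integral is infinite, every calibrated convex loss fails on some separated distribution, for all regularization parameters at once. Letting the parameter depend on $T$ does not beat the rate $1/T$ (Theorem 2).
- For the Gaussian kernel, the worst-case rate of averaged SGD is $T^{-\Theta(1/\log\log T)}$ (Theorem 3).

Theorem 1 extends known results by standard tools. The converse and the Gaussian rate are the main new results.

**Technical difficulties.** Very smooth kernels are known to approximate rough functions slowly (Smale and Zhou, 2003; Belkin, 2018), and the Gaussian RKHS contains no nonzero function that is constant on an open set (Steinwart et al., 2006). Such facts bound the surrogate risk from below. They do not bound the classification error, because here the RKHS contains a perfect classifier. The noisy examples of Long and Servedio (2010) do not apply either, since a universal kernel fits any finitely supported distribution once the regularization is small.

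We use unique continuation along circles. Label noise forces the learned function to take a fixed finite value on positive points. If these points fill an arc, that value spreads around the whole circle and into the negative class. Each such mistake is corrected at some smaller regularization parameter, so we arrange infinitely many circles, each creating a new mistake before the previous one disappears.

Related effects of analyticity appear in support estimation (De Vito et al., 2014) and Gaussian process modelling (Karvonen and Oates, 2026). Rapidly decreasing masses are a classical device for lower bounds on a single distribution (Antos and Lugosi, 1998).

## 2 Problem Setting

Let $d\ge 2$, and let $\rho$ be the law of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, with marginal $\rho_X$ and conditional law $\rho(\cdot|x)$. The classification error of $g:\mathbb R^d\to\mathbb R$ is $\mathcal R(g)=\mathbb P[\operatorname{sgn} g(X)\ne Y]$. Its minimum over measurable functions is $\mathcal R_*$.

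Let $\mathcal H$ be the RKHS of a continuous kernel $k$ with $k(x,x)=1$. Write $\|\cdot\|$ for its norm and $k_x=k(x,\cdot)$, so that $|g(x)|\le\|g\|$. For a convex loss $\phi$ and $\lambda>0$, put

$$\mathcal L(g)=\mathbb E\,\phi(Yg(X)),\qquad \mathcal L_\lambda(g)=\mathcal L(g)+\frac\lambda2\|g\|^2,\qquad g_\lambda=\arg\min_{g\in\mathcal H}\mathcal L_\lambda(g).$$

We denote by $\tilde g_{T,\lambda}$ the minimizer obtained when $\rho$ is replaced by the empirical law of $T$ independent examples. For the hinge loss $\phi(u)=\max\{0,1-u\}$, this is the support vector machine without intercept. We abbreviate $\langle\lambda\rangle=\max\{1,\lambda\}$.

## 3 Stochastic Gradient Descent and Averaging in an RKHS

We study the method analyzed by Nitanda and Suzuki (2019), started at zero and with subgradients allowed. Whenever we discuss it, $\phi$ is $M$-Lipschitz and $\phi'$ is a fixed selection of its subgradient.

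> **Algorithm 1.** Set $g_1=0$. For $t=1,\dots,T$, draw $(X_t,Y_t)\sim\rho$ and set
> $$g_{t+1}=g_t-\eta_t\big(\phi'(Y_tg_t(X_t))\,Y_t\,k_{X_t}+\lambda g_t\big).$$
> Return $g_{T+1}$, or the average $\bar g_{T+1}=\sum_{t=1}^{T+1}\alpha_tg_t$.

The learning rates and weights are

$$\eta_t=\frac{2}{\lambda(\gamma+t)},\qquad \alpha_t=\frac{2(\gamma+t-1)}{(2\gamma+T)(T+1)}.$$

The offset satisfies $3\le\gamma\le\gamma_0(1+1/\lambda)$, where $\gamma_0\ge3$ is a constant fixed throughout. This range allows the first learning rate to stay bounded as $\lambda\to0$.

## 4 Analyses

**Assumption 1.**

- **(A1)** $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$.
- **(A2)** $k(x,x')=\int_{\mathbb R^d} e^{i\omega\cdot(x-x')}S(|\omega|)\,d\omega$, where $S\ge0$ is non-increasing and $\int S(|\omega|)\,d\omega=1$.
- **(A3)** There are $\delta>0$ and disjoint compact sets $A_+,A_-$ with $\rho_X(A_+\cup A_-)=1$ such that $\rho(s(X)|X)\ge\frac12+\delta$ almost surely, where $s=\pm1$ on $A_\pm$.

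Condition (A1) describes the non-negative convex losses that are classification calibrated (Bartlett et al., 2006). Condition (A2) holds for every scale mixture of Gaussian kernels.

Condition (A3) is the strong low-noise condition together with separation. For our kernels it follows from the assumptions of Nitanda and Suzuki. Indeed, their surrogate minimizer is almost surely bounded away from zero, and as an element of $\mathcal H$ it is continuous and vanishes at infinity.

The deciding quantity is

$$I(k)=\int_1^\infty\frac{w(t)}{t^2}\,dt,\qquad w(t)=\log^+\frac1{S(t)}\in[0,\infty].$$

This is the logarithmic integral of the classical theory of quasi-analyticity (Koosis, 1988). It is finite for the Laplace and Matérn kernels, and infinite for the Gaussian and inverse multiquadric kernels. Smoothness alone does not decide it. The kernels with $S(t)\propto\exp(-t/\log^p(e^p+t))$, $p>0$, are all infinitely differentiable, and $I(k)<\infty$ exactly when $p>1$.

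Our lower bounds use a simple special case of (A3). A *noisy halfspace distribution* with parameter $\delta\in(0,\frac12)$ has its marginal on a compact subset of $\{x_1\ge0\}\cup\{x_1\le-\varepsilon\}$ for some $\varepsilon>0$. The clean label $s$ is $+1$ on the first part and $-1$ on the second, and it is flipped with probability $\frac12-\delta$. The conditional excess risk at margin $u$ is then

$$\psi(u)=(\tfrac12+\delta)\phi(u)+(\tfrac12-\delta)\phi(-u)-\min_{v}\big\{(\tfrac12+\delta)\phi(v)+(\tfrac12-\delta)\phi(-v)\big\}.$$

By (A1), $\psi$ is convex and coercive with $\psi'(0)<0$. We call $\delta$ *regular* if $\psi$ has a unique minimizer $a>0$ and $\psi(u)\ge c(u-a)^2$ near $a$, for some $c>0$. Every $\delta$ is regular for the hinge, logistic, squared and exponential losses. For any loss satisfying (A1), almost every $\delta$ is regular (Lemma A).

### 4.1 Main Results

**Theorem 1 (Exponential convergence rate when $I(k)<\infty$).** *Suppose that (A2) and (A3) hold and $I(k)<\infty$. Let $\phi$ be the hinge loss. There is $\lambda_\rho>0$ such that, for all $\lambda\le\lambda_\rho$ and all $T$, either output $\hat g$ of Algorithm 1 satisfies*

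$$\mathbb E\,\mathcal R(\hat g)-\mathcal R_*\le\exp\Big(1+\frac\gamma8-\frac{\lambda^2T}{64}\Big).$$

When the integral diverges, no choice of convex loss or regularization restores this conclusion.

**Theorem 2 (Lower bounds when $I(k)=\infty$).** *Suppose that (A1) and (A2) hold, $I(k)=\infty$, and $\delta$ is regular. There is a noisy halfspace distribution with parameter $\delta$ that has the following properties.*

*(a) $\mathcal R(g_\lambda)>\mathcal R_*$ for every $\lambda>0$.*

*(b) For infinitely many $T$,*
$$\mathbb E\Big[\inf_{\lambda>0}\mathcal R(\tilde g_{T,\lambda})\Big]-\mathcal R_*\ge\frac{\delta}{64T}.$$

*(c) If $\phi$ is Lipschitz, then for each fixed $\lambda>0$, either output of Algorithm 1 has $\liminf_{T}\mathbb E\,\mathcal R(\hat g)>\mathcal R_*$. Moreover, for infinitely many $T$,*
$$\inf_{\lambda\ge(\log T)/T}\mathbb E\,\mathcal R(\bar g_{T+1})-\mathcal R_*\ge\frac{\delta}{64T}.$$

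The flip probability may be arbitrarily small. In (b), $\lambda$ may be chosen with knowledge of both the sample and the distribution. The restriction on $\lambda$ in (c) makes the final learning rate tend to zero.

**Corollary 1.** *Under (A2), the following are equivalent.*

1. *$I(k)<\infty$.*
2. *On every distribution satisfying (A3), hinge-loss SGD converges exponentially for all sufficiently small $\lambda$.*
3. *There is a Lipschitz loss satisfying (A1) such that, on every distribution satisfying (A3), some fixed $\lambda$ gives $\mathbb E\,\mathcal R(\hat g)\to\mathcal R_*$.*

For the Gaussian kernel the true rate is far slower than $1/T$.

**Theorem 3 (Convergence rate for the Gaussian kernel).** *Let $k(x,x')=\exp(-|x-x'|^2/2)$.*

*(a) Under (A3), with the hinge loss and $\lambda=T^{-1/2}$, there is $c>0$ such that for all large $T$,*
$$\mathbb E\,\mathcal R(\bar g_{T+1})-\mathcal R_*\le T^{-c/\log\log T}.$$

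*(b) Let $\phi$ be Lipschitz and satisfy (A1), and let $\delta$ be regular. There are $C>0$ and a noisy halfspace distribution with parameter $\delta$ such that, for every $\beta<1$ and all large $T$,*
$$\inf_{\lambda\ge T^{-\beta}}\mathbb E\,\mathcal R(\bar g_{T+1})-\mathcal R_*\ge T^{-C/\log\log T}.$$

*(c) On the distribution in (b), the Gaussian kernel of any bandwidth $\sigma>0$ has $\mathcal R(g_\lambda)>\mathcal R_*$ for all sufficiently small $\lambda$.*

On the same distribution, hinge-loss SGD with the Laplace kernel converges exponentially by Theorem 1. Theorem 3 also shows that the membership assumption in the Gaussian corollary of Nitanda and Suzuki cannot be weakened to separation.

### 4.2 Proof Idea

Complete proofs are in the Appendix. The integral $I(k)$ enters through the following alternative. We identify the plane of the first two coordinates with $\mathbb C$.

**Proposition 1.** *Suppose that (A2) holds.*

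*(a) If $I(k)<\infty$, then for any disjoint compact sets $A_+,A_-$, some $f\in\mathcal H$ equals $\pm1$ on $A_\pm$.*

*(b) If $I(k)=\infty$ and $1\le r\le2$, then every $g\in\mathcal H$ that is constant on a nontrivial arc of the circle $\{re^{i\theta}\}$ is constant on that circle.*

The next proposition transfers statements about $g_\lambda$ to Algorithm 1 without smoothness of the loss. Part (a) uses a moment generating function recursion of the kind in Harvey et al. (2019). Part (b) is the bound of Lacoste-Julien et al. (2012), with the weights of Nitanda and Suzuki.

**Proposition 2.** *Let $\phi\ge0$ be convex and $M$-Lipschitz. Then $g_\lambda$ and all iterates have norm at most $M/\lambda$, and the following hold.*

*(a) For either output $\hat g$ and all $r>0$,*
$$\mathbb P\big[\|\hat g-g_\lambda\|\ge r\big]\le\exp\Big(1+\frac\gamma8-\frac{\lambda^2r^2T}{16M^2}\Big).$$

*(b) If $\lambda T\ge1$, then $\mathbb E\,\mathcal L_\lambda(\bar g_{T+1})-\mathcal L_\lambda(g_\lambda)\le C/(\lambda T)$, where $C$ depends only on $\phi$ and $\gamma_0$.*

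The function $s$ minimizes the hinge risk whatever the noise. Proposition 1(a) therefore places a minimizer in $\mathcal H$, and Theorem 1 follows from Proposition 2(a).

**Auxiliary construction for the lower bounds.** For $j\ge1$, put

$$r_j=1+1/j,\qquad \Gamma_j=\{r_je^{i\theta}:|\theta|\le1\},\qquad z_j=-r_j,$$

and put $z_0=-\varepsilon$ with $\varepsilon\in(0,\frac12)$. The origin and the arcs $\Gamma_j$ have clean label $+1$. The points $z_j$ have clean label $-1$.

Given non-empty finite sets $F_j\subset\Gamma_j$, define probability measures $\mu_j$, called *blocks*:

- $\mu_0$ is the unit mass at the origin;
- $\mu_1$ is uniform on $F_1$;
- for $j\ge2$, $\mu_j$ spreads mass $\frac12$ uniformly on $F_j$ and puts mass $\frac12$ at $z_{j-2}$.

Take weights $q_0=1$ and $0<q_{j+1}\le q_j/2$. For $0\le n\le\infty$, let $\rho^n$ be the noisy halfspace distribution with marginal proportional to $\sum_{j\le n}q_j\mu_j$. The hard distribution is $\rho^\infty$.

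As $\lambda$ decreases, $g_\lambda$ fits the blocks one after another. While it is fitting block $j+1$, it is already close to $a$ on $F_j$. Unique continuation then makes it positive at $z_j$, provided that $F_j$ is dense enough for the current norm of $g_\lambda$.

This could be circular, since enlarging $F_j$ might increase that norm. The delay of two blocks between $F_j$ and $z_j$ prevents this. Blocks $0,\dots,j+1$ can be fitted by a function that is constant on the whole of circles $j$ and $j+1$, and whose norm therefore does not depend on $F_j$.

## 5 Conclusion

On separated classes with low noise, exponential convergence of kernel SGD is governed by the logarithmic integral of the spectral density. Universality is not enough, and the Gaussian kernel does not even guarantee a polynomial rate.

The lower bounds have limits. They use $d\ge2$, and the case $d=1$ remains open. Their marginals are discrete, so they say nothing about densities bounded from below. The constants in Theorem 3 are far too large for simulation. Finally, the kernel is held fixed. We do not exclude tuning a small bandwidth jointly with $\lambda$, as in Steinwart and Scovel (2007).

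# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

## A Proof of Proposition 1

Under (A2), $\mathcal H$ consists of the real-valued functions

$$g(x)=\int u(\omega)e^{i\omega\cdot x}S(|\omega|)\,d\omega,\qquad \|g\|^2=\int|u(\omega)|^2S(|\omega|)\,d\omega<\infty. \tag{1}$$

**Part (a).** We use the classical infinite convolution, as in Ingham (1934). Since $I(k)<\infty$, $S$ is positive everywhere. Put $W(t)=w(\sqrt d\,t)+\sqrt t$. This function is non-decreasing and $\int_1^\infty W(t)t^{-2}dt<\infty$, so $\sum_n2^{-n}\lceil W(2^{n+1})\rceil<\infty$.

For each $n\ge n_0$, take $\lceil W(2^{n+1})\rceil$ independent uniform vectors on $[-e2^{-n},e2^{-n}]^d$. Let $\pi$ be the law of the sum of all these vectors. For large $n_0$, $\pi$ is supported in the ball of radius $r=\operatorname{dist}(A_+,A_-)/3$.

If $2^n\le|\omega|_\infty<2^{n+1}$ with $n\ge n_0$, each vector of level $n$ has characteristic function at most $1/e$ in modulus at $\omega$. Hence

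$$|\hat\pi(\omega)|\le e^{-W(2^{n+1})}\le e^{-w(|\omega|)}e^{-\sqrt{|\omega|_\infty}}.$$

It follows that $\int|\hat\pi(\omega)|^2/S(|\omega|)\,d\omega<\infty$.

Let $\tilde s$ equal $\pm1$ on the closed $r$-neighborhood of $A_\pm$, and $0$ elsewhere. Its Fourier transform is bounded. The continuous function $f=\tilde s*\pi$ therefore lies in $\mathcal H$ by (1), and it equals $\pm1$ on $A_\pm$.

**Part (b).** We use the Levinson–Beurling theorem (Koosis, 1988, Chapter VII):

> Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty t^{-2}\log\big(1/|\mu|([t,\infty))\big)\,dt=\infty$. If the Fourier transform of $\mu$ vanishes on an interval of positive length, then $\mu=0$.

Let $h(\theta)=g(re^{i\theta})$, with Fourier coefficients $h_n$, and write $\omega'=(\omega_1,\omega_2)$. The integral formula for the Bessel function $J_n$, together with (1) and the Cauchy–Schwarz inequality, gives

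$$|h_{\pm n}|^2\le\|g\|^2\int J_n(r|\omega'|)^2S(|\omega|)\,d\omega. \tag{2}$$

For $n\ge1$ and $t>0$ we have $|J_n(t)|\le(t/2)^n/n!$, and also $|J_n(t)|\le t^{-1/3}$ (Landau, 2000). By the first bound, the region $|\omega|\le n/e^2$ contributes at most $e^{-2n}$ to the integral in (2).

Monotonicity and integrability give $S(t)\le Ct^{-d}$. Thus, for $t\ge n/e^2$,

$$S(t)\le C\,S(n/e^2)^{1/(3d)}\,t^{-d+1/3}.$$

The function $|\omega'|^{-2/3}$ is integrable on the unit sphere. By Landau's bound, the remaining region therefore contributes at most $C\,S(n/e^2)^{1/(3d)}\int_{e^{-2}}^\infty t^{-4/3}dt$. Altogether,

$$|h_n|\le C\|g\|e^{-v(n)},\qquad v(n)=\min\Big\{n,\frac{w(n/e^2)}{6d}\Big\}.$$

The sequence $v$ is non-decreasing, and $\sum_n v(n)/n^2=\infty$. Indeed, if $v(n)=n$ infinitely often, then $\sum_{l\ge n}v(l)/l^2\ge1$ for each such $n$. Otherwise the divergence follows from $I(k)=\infty$.

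Suppose that $h$ equals a constant $\zeta$ on an arc. Let $\vartheta$ be a smooth probability density with small support around $0$. Then $(h-\zeta)*\vartheta$ vanishes on a smaller arc. Its Fourier coefficients are absolutely summable, and those of index at least $n\ge1$ have absolute sum $O(e^{-v(n)})$.

Apply the theorem to the measure on $\mathbb Z$ with these coefficients as masses. It gives $(h-\zeta)*\vartheta=0$. Shrinking the support of $\vartheta$ yields $h\equiv\zeta$. ∎

## B Proof of Theorem 1

**Proof of Proposition 2.** Since $\eta_t\lambda\le\frac12$, induction gives $\|g_t\|\le M/\lambda$. Since $\mathcal L$ is $M$-Lipschitz, optimality gives $\|g_\lambda\|\le M/\lambda$.

Write the update as $g_{t+1}=g_t-\eta_tG_t$, so that $\|G_t\|\le2M$. The conditional mean $\bar G_t$ of $G_t$ given the past is a subgradient of $\mathcal L_\lambda$ at $g_t$. Put $D_t=\|g_t-g_\lambda\|^2$ and $\xi_t=\langle\bar G_t-G_t,g_t-g_\lambda\rangle$. Then

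$$D_{t+1}\le D_t-2\eta_t\langle\bar G_t,g_t-g_\lambda\rangle+2\eta_t\xi_t+4\eta_t^2M^2. \tag{3}$$

(a) Strong convexity gives $\langle\bar G_t,g_t-g_\lambda\rangle\ge\lambda D_t$. Set $\kappa=\lambda^2/(8M^2)$, $n=\gamma+t$ and $U_t=\kappa(\gamma+t-1)D_t$. Multiplying (3) by $\kappa n$ gives

$$U_{t+1}\le\kappa(n-4)D_t+\frac{4\kappa}{\lambda}\xi_t+\frac2n.$$

Given the past, $\xi_t$ is centered and lies in an interval of length $2M\sqrt{D_t}$. Hoeffding's lemma bounds the conditional mean of $e^{4\kappa\xi_t/\lambda}$ by $e^{\kappa D_t}$. Jensen's inequality then gives

$$\log\mathbb Ee^{U_{t+1}}\le\frac2n+\frac{n-3}{n-1}\log\mathbb Ee^{U_t}.$$

As $U_1\le\gamma/8$, induction yields $\log\mathbb Ee^{U_t}\le1+\gamma/8$ for all $t$.

The quantity $\frac{\kappa T}{2}\|\hat g-g_\lambda\|^2$ is at most $U_{T+1}$ for the last iterate. For the average it is at most $\frac1{T+1}\sum_{t=1}^{T+1}U_t$, by convexity. Jensen's and Markov's inequalities finish the proof of (a).

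(b) Strong convexity also gives $\langle\bar G_t,g_t-g_\lambda\rangle\ge\mathcal L_\lambda(g_t)-\mathcal L_\lambda(g_\lambda)+\lambda D_t/2$. By (3),

$$\mathbb E\mathcal L_\lambda(g_t)-\mathcal L_\lambda(g_\lambda)\le\frac{4M^2}{\lambda n}+\frac{\lambda(n-2)}4\mathbb ED_t-\frac{\lambda n}4\mathbb ED_{t+1}.$$

Multiply by $n-1$ and sum over $t\le T+1$. Telescoping and convexity give

$$\mathbb E\mathcal L_\lambda(\bar g_{T+1})-\mathcal L_\lambda(g_\lambda)\le\frac{8M^2}{\lambda T}+\frac{\gamma^2\lambda\|g_\lambda\|^2}{2T^2}.$$

Now use $\lambda\|g_\lambda\|^2\le\min\{2\phi(0),M^2/\lambda\}$, $\gamma\le\gamma_0(1+1/\lambda)$ and $\lambda T\ge1$. ∎

**Proof of Theorem 1.** As a function of the margin $s(x)g(x)$, the conditional hinge risk is strictly decreasing on $(-\infty,1]$ and non-decreasing afterwards. By Proposition 1(a), the set $K$ of minimizers of $\mathcal L$ in $\mathcal H$ is non-empty, and each $g\in K$ satisfies $sg\ge1$ almost surely. The set $K$ is closed and convex. Let $g_*$ be its element of least norm.

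The inequality $\mathcal L_\lambda(g_\lambda)\le\mathcal L_\lambda(g_*)$ gives $\|g_\lambda\|\le\|g_*\|$, and $\mathcal L(g_\lambda)\to\mathcal L(g_*)$ as $\lambda\to0$. By weak lower semicontinuity, every weak cluster point of $g_\lambda$ equals $g_*$. Together with the norm bound, this gives $g_\lambda\to g_*$ in norm.

Choose $\lambda_\rho$ so that $\|g_\lambda-g_*\|\le\frac12$ for all $\lambda\le\lambda_\rho$. Then $\|\hat g-g_\lambda\|<\frac12$ implies $s\hat g>0$ almost surely, and so $\mathcal R(\hat g)=\mathcal R_*$. Apply Proposition 2(a) with $r=\frac12$ and $M=1$. ∎

## C Proof of Theorem 2

**Lemma A.** *Under (A1), almost every $\delta\in(0,\frac12)$ is regular.*

*Proof.* Put $t=(1-2\delta)/(1+2\delta)$. Up to a positive factor and an additive constant, $\psi$ equals $\Phi_t(u)=\phi(u)+t\phi(-u)$. Choose a minimizer $a(t)>0$ of $\Phi_t$.

On $u>0$, the function $\phi(-u)$ has slope at least $\kappa_0=|\phi'(0)|$. So for $t'<t$, the slope of $\Phi_t$ is at least $\kappa_0(t-t')$ to the right of $a(t')$. For $t'>t$, it is at most $-\kappa_0(t'-t)$ on $(0,a(t'))$.

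The first fact shows that $a(\cdot)$ is non-increasing, hence differentiable almost everywhere. At a point of differentiability there is $L>0$ with $|a(t')-a(t)|\le L|t'-t|$ for $t'$ near $t$. For small $u>0$, take $|t'-t|=u/(2L)$. The slope of $\Phi_t$ is then at least $\kappa_0u/(2L)$ at $a(t)+u$, and at most $-\kappa_0u/(2L)$ at $a(t)-u$. Integration and convexity give the claim. ∎

We now use the construction of Section 4.2. The normalizing constant of $\rho^n$ lies in $[1,2]$, which gives the following bounds.

- The origin has mass at least $\frac12$.
- Each point of $F_j$, $j\le n$, has mass at least $q_j/(4|F_j|)$.
- The blocks of index at least $j$ have total mass at most $2q_j$.

Under $\rho^\infty$ the point $z_j$ has mass at least $q_{j+2}/4$, so

$$g(z_j)>0\quad\Longrightarrow\quad\mathcal R(g)-\mathcal R_*\ge\delta q_{j+2}/2. \tag{4}$$

For the distribution under discussion, write

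$$\mathcal E(g)=\mathbb E\,\psi(s(X)g(X)),\qquad \mathcal E_\lambda(g)=\mathcal E(g)+\tfrac\lambda2\|g\|^2.$$

The functionals $\mathcal E_\lambda$ and $\mathcal L_\lambda$ differ by a constant. The function $\psi$ is strictly monotone on each side of $a$.

### C.1 Functions that fit the first blocks

Fix a radial function $b$, positive on $|x|\le2$, such that $bP\in\mathcal H$ for every polynomial $P$. Such a function exists. Take $t_0\le\frac12$ with $S(t_0)>0$, and let $b$ be the Fourier transform of a nonzero smooth radial function that is non-negative and supported in $|\omega|\le t_0$. The required properties follow from (1).

Let $Q_1=\{0,r_1\}$, and let $Q_n=\{0,\varepsilon,r_1,\dots,r_n\}$ for $n\ge2$. For $r\in Q_n$, let $\ell_r$ be the Lagrange polynomial in the variable $x_1^2+x_2^2$ that equals $1$ at radius $r$ and $0$ at the other radii in $Q_n$. Put $R_\varepsilon=-1$ and

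$$R_{r_j}(x)=1-2\prod_{y\in F_j}\frac{y_1-x_1}{y_1+r_j}\qquad(1\le j\le n-2).$$

Put $R_r=1$ for the remaining radii. Define

$$f_n=bP_n,\qquad P_n=\sum_{r\in Q_n}\frac{\ell_rR_r}{b(r)}. \tag{5}$$

On the circle of radius $r\in Q_n$ we have $f_n=R_r$. Hence $f_n=s$ on blocks $0,\dots,n$, and $af_n$ has zero excess risk there. The function $f_n$ depends only on $\varepsilon$ and $F_1,\dots,F_{n-2}$, and $f_1$ depends on none of these.

### C.2 A mistake for every $\lambda$

**Lemma B.** *There are $\varepsilon\in(0,\frac12)$ and $c_0,c_1>0$, depending only on $k,b,\phi,\delta$, with the following property. If $q_1\le c_1$ and $2\le n\le\infty$, then the minimizer for $\rho^n$ satisfies $g_\lambda(z_0)\ge c_0/\langle\lambda\rangle$ for all $\lambda\ge q_2/c_1$.*

*Proof.* Put $B=a\|f_1\|$, $\Psi=\max_{|u|\le B}\psi(u)$ and $\lambda_0=\min\{1,\psi(a/2)/(2B^2)\}$. By continuity of $k$, choose $\varepsilon$ with $\|k_0-k_{z_0}\|\le\min\{1,a/(6B)\}$. In particular, $k(0,z_0)\ge\frac12$. We require $c_1\le B^2/(4\Psi)$.

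Suppose first that $q_2/c_1\le\lambda\le\lambda_0$. Then

$$\mathcal E_\lambda(g_\lambda)\le\mathcal E_\lambda(af_1)\le2q_2\Psi+\lambda B^2/2\le\lambda B^2\le\psi(a/2)/2.$$

This gives $\|g_\lambda\|\le\sqrt2B$. Since the origin has mass at least $\frac12$, it also gives $g_\lambda(0)\ge a/2$. Therefore $g_\lambda(z_0)\ge a/2-\sqrt2a/6\ge a/4$.

Now let $\lambda\ge\lambda_0$. The minimizer for $\rho^0$ is $tk_0$, where $t$ minimizes $\psi(t)+\lambda t^2/2$. To the left of $a/2$, the slope of $\psi$ is at most $-2\psi(a/2)/a$. Thus $t\ge c/\langle\lambda\rangle$.

Both $tk_0$ and $g_\lambda$ have norm at most $B'=(2\psi(0)/\lambda_0)^{1/2}$. Let $L$ be the Lipschitz constant of $\psi$ on $[-B',B']$. On the ball of radius $B'$, the excess risks for $\rho^n$ and $\rho^0$ differ by a $4q_1L$-Lipschitz function. Adding the two strong convexity inequalities gives $\|g_\lambda-tk_0\|\le4q_1L/\lambda$. Hence

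$$g_\lambda(z_0)\ge\Big(\frac c2-\frac{4c_1L}{\lambda_0}\Big)\frac1{\langle\lambda\rangle},$$

and it remains to take $c_1$ small. ∎

**Lemma C.** *Suppose that $I(k)=\infty$. For all $j\ge1$ and $N>0$, there are a non-empty finite set $F\subset\Gamma_j$ and $\tau>0$ such that*

$$\|g\|\le N\ \text{ and }\ \max_F|g-a|\le\tau\quad\Longrightarrow\quad g(z_j)\ge a/2.$$

*Proof.* Fix a dense sequence in $\Gamma_j$. If the claim fails, then for each $l$ there is a counterexample for the first $l$ points and $\tau=1/l$. A subsequence of these counterexamples converges weakly, hence pointwise, to some $g\in\mathcal H$. By continuity $g=a$ on $\Gamma_j$, while $g(z_j)\le a/2$. This contradicts Proposition 1(b). ∎

Fix $\varepsilon$ from Lemma B. For $j=1,2,\dots$ in turn, put

$$B_j=a\|f_{j+1}\|,\qquad\Psi_j=\max_{|u|\le B_j}\psi(u),$$

and take $F_j,\tau_j$ from Lemma C with $N=2B_j$. This is legitimate because $f_{j+1}$ depends only on $\varepsilon$ and $F_1,\dots,F_{j-1}$. Given the weights up to $q_j$, put

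$$e_j=\frac{q_j}{4|F_j|}\min\{\psi(a-\tau_j),\psi(a+\tau_j)\},\qquad\lambda_j=\min\Big\{\frac{e_j}{B_j^2},\frac{\lambda_{j-1}}2\Big\}.$$

In addition to $q_{j+1}\le q_j/2$, we require

$$q_1\le c_1,\qquad q_2\le c_1\lambda_1,\qquad4q_{j+2}\Psi_j\le\lambda_{j+1}B_j^2\quad(j\ge1). \tag{6}$$

Each condition bounds a weight from above in terms of earlier weights. So every weight may still be chosen as small as we wish.

**Lemma D.** *Let $c_2=\min\{c_0,a/2\}$ and $2\le n\le\infty$. Suppose that the weights used by $\rho^n$ satisfy (6). For every $\lambda>0$, the minimizer for $\rho^n$ satisfies $g_\lambda(z_j)\ge c_2/\langle\lambda\rangle$ for some $j<n$.*

*Proof.* For $\lambda\ge\lambda_1$, use Lemma B. Otherwise let $j$ be the largest index with $1\le j<n$ and $\lambda\le\lambda_j$.

If $j=n-1$, then $\mathcal E(af_{j+1})=0$. If not, then $\lambda>\lambda_{j+1}$, and (6) gives $\mathcal E(af_{j+1})\le2q_{j+2}\Psi_j\le\lambda B_j^2/2$. In both cases

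$$\mathcal E_\lambda(g_\lambda)\le\mathcal E_\lambda(af_{j+1})\le\lambda B_j^2\le e_j.$$

Thus $\|g_\lambda\|\le2B_j$, and $|g_\lambda-a|\le\tau_j$ on $F_j$. By the choice of $F_j$ and $\tau_j$, we get $g_\lambda(z_j)\ge a/2$. ∎

Lemma D with $n=\infty$, together with (4), proves part (a) of Theorem 2. For fixed $\lambda$, Proposition 2(a) shows that $\hat g\to g_\lambda$ in probability. This proves the first claim of part (c).

### C.3 The $1/T$ lower bounds

Fix a finite $n\ge2$ and work under $\rho^n$. Let $V$ be the span of the functions $k_x$ over the finite support. It contains $g_\lambda$, $\tilde g_{T,\lambda}$ and $\bar g_{T+1}$.

**Lemma E.** *There is $\xi>0$ such that, for all $\lambda>0$, every $g\in V$ with*

$$\mathcal L_\lambda(g)-\mathcal L_\lambda(g_\lambda)\le\xi/\langle\lambda\rangle \tag{7}$$

*is positive at one of $z_0,\dots,z_{n-1}$.*

*Proof.* By Lemma D, it suffices to show that $\|g-g_\lambda\|\le c_2/(2\langle\lambda\rangle)$.

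Let $f$ be the orthogonal projection of $af_n$ on $V$, so that $\mathcal E(f)=0$. An element of the finite-dimensional space $V$ is determined by its values on the support. Hence there is $\xi_0>0$ such that $g\in V$ and $\mathcal E(g)\le\xi_0$ imply $\|g-f\|\le c_2/4$.

Put $\lambda_*=\min\{1,\xi_0/\|f\|^2\}$ and take $\xi\le\xi_0/2$. If $\lambda\le\lambda_*$, both $g$ and $g_\lambda$ have excess risk at most $\xi_0$, and we are done. If $\lambda\ge\lambda_*$, strong convexity gives $\|g-g_\lambda\|^2\le2\xi/(\lambda_*\langle\lambda\rangle^2)$, which suffices for small $\xi$. ∎

We claim that both methods satisfy (7) with probability at least $\frac12$ when $T$ is large.

For $\bar g_{T+1}$ and $\lambda\ge(\log T)/T$, Proposition 2(b) bounds the expected left side of (7) by $C/(\langle\lambda\rangle\log T)$. Markov's inequality gives the claim for each such $\lambda$, with a threshold on $T$ that does not depend on $\lambda$.

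For $\tilde g_{T,\lambda}$, let $\Delta$ be the $\ell^1$ distance between the empirical law and $\rho^n$. Both labels have positive probability at each point of the support. Suppose that $\Delta$ is less than half the smallest of these probabilities.

Compare each of $\tilde g_{T,\lambda}$ and $g_\lambda$ with the zero function in its own objective. Since $\phi\ge0$ and $\phi(u)\ge\phi(0)+\phi'(0)u$, their values on the support are bounded by a constant, and their norms are at most $2|\phi'(0)|/\lambda$. So these values are at most $C/\langle\lambda\rangle$ in modulus.

The empirical and true risks agree at zero, and $\phi$ is locally Lipschitz. They therefore differ by at most $C\Delta/\langle\lambda\rangle$ at both functions. The left side of (7) is then at most $2C\Delta/\langle\lambda\rangle$, for all $\lambda$ simultaneously. Since $\Delta\to0$ in probability, the claim follows.

We now fix the weights. Choose $q_1$ and $q_2$ according to (6). For $n\ge2$, given $q_1,\dots,q_n$, put $q_{n+1}=1/T_n$. Here $T_n\ge4$ is an integer so large that the claim holds for $\rho^n$ at $T=T_n$, and that $q_{n+1}$ meets its upper bounds.

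Draw $T_n$ examples from $\rho^\infty$. With probability at least $(1-2/T_n)^{T_n}\ge\frac1{16}$, all of them lie in blocks $0,\dots,n$. Conditionally on this event they form a sample from $\rho^n$. By Lemma E and (4), the expected excess error is at least

$$\frac1{16}\cdot\frac12\cdot\frac{\delta q_{n+1}}2=\frac{\delta}{64T_n}.$$

This proves (b) and the rest of (c). ∎

In Corollary 1, the implication from 1 to 2 is Theorem 1, and that from 2 to 3 is immediate. The implication from 3 to 1 follows from Lemma A and Theorem 2(c).

## D Proof of Theorem 3

Take $b(x)=e^{-|x|^2/2}$. For a polynomial $P=\sum_\nu p_\nu x^\nu$, write $\|P\|_1=\sum_\nu|p_\nu|$. The orthonormal basis of Steinwart et al. (2006) gives

$$\|bP\|^2=\sum_\nu\nu!\,p_\nu^2\le(\deg P)!\,\|P\|_1^2. \tag{8}$$

### D.1 Part (a)

Let $A=A_+\cup A_-\subset[-L,L]^d$ with $L\ge1$, and let $\tilde s$ be as in Appendix A. Let $G$ be the convolution of $\tilde s$ with the centered normal density of covariance $I/m$. Then $|G-s|\le Ce^{-cm}$ on $A$.

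The function $G$ is entire, with $|G(\zeta)|\le e^{m|\operatorname{Im}\zeta|^2/2}$. Cauchy's estimates on the polydisc of radius $2L$ bound the Taylor coefficients of $G/b$ by $e^{Cm}(2L)^{-|\nu|}$.

Let $P$ be the Taylor polynomial of $G/b$ of degree $Km$, for a large constant integer $K$, and put $f=bP$. For large $m$, we get $|f-s|\le Ce^{-cm}$ on $A$, and (8) gives $\|f\|^2\le m^{Cm}$.

The excess classification error is at most the excess hinge risk (Zhang, 2004). By Proposition 2(b),

$$\mathbb E\,\mathcal R(\bar g_{T+1})-\mathcal R_*\le Ce^{-cm}+T^{-1/2}m^{Cm}+CT^{-1/2}.$$

Choose $m=\lfloor c'\log T/\log\log T\rfloor$, with $c'$ so small that $m^{Cm}\le T^{1/4}$. This proves (a).

### D.2 Part (b)

We first make Lemma C quantitative.

**Lemma F.** *The following holds for all large $m$ and all $j\ge1$. If $\|g\|\le m^{m/4}$, and $|g-a|\le e^{-6m}$ at the points $r_je^{il/m}$ for $l=-m,\dots,m$, then $g(z_j)\ge a/2$.*

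*Proof.* For a standard normal vector $\omega$ we have $\mathbb E|\omega'|^{2n}=2^nn!$. So (2) and $|J_n(t)|\le(t/2)^n/n!$ give

$$|h_{\pm n}|\le\|g\|\,(2^n/n!)^{1/2}. \tag{9}$$

For large $m$, the function $h-a$ is therefore uniformly within $\|g\|m^{-m/3}\le m^{-m/12}$ of a trigonometric polynomial $p$ of degree $m$.

Apply Lagrange's formula to $e^{im\theta}p(\theta)$, which is a polynomial of degree at most $2m$ in $e^{i\theta}$. Since $|e^{il/m}-e^{il'/m}|\ge|l-l'|/(2m)$,

$$|p(\pi)|\le\max_l|p(l/m)|\sum_{l=-m}^m\frac{(4m)^{2m}}{(m+l)!\,(m-l)!}\le(4e)^{2m}\max_l|p(l/m)|.$$

As $(4e)^2<e^5$, we obtain $|g(z_j)-a|\le e^{5m}(e^{-6m}+m^{-m/12})+m^{-m/12}$, which tends to zero. ∎

Take $\varepsilon,c_0,c_1$ from Lemma B. For a large integer $m$, put $m_j=20^{j+1}m$ for $j\ge-1$. For $j\ge1$, put

$$F_j=\{r_je^{il/m_j}:l=-m_j,\dots,m_j\},\qquad q_j=e^{-m_j},$$

and redefine the thresholds by

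$$\lambda_1=e^{-16m_1},\qquad\lambda_{j+1}=M\,m_j^{-m_j/4}.$$

We work under $\rho^\infty$. All estimates below hold for every $j\ge1$ once $m$ is large enough, and we fix such an $m$. In particular, $\lambda_j$ decreases to zero.

*Size of $f_j$.* The norm $\|\cdot\|_1$ is submultiplicative. Each linear factor in the definition of $R_r$ has norm at most $1$, so $\|R_r\|_1\le3$. Distinct squared radii in $Q_j$ differ by at least $\varepsilon^2/j^2$, so $\|\ell_r\|_1\le(6j^2/\varepsilon^2)^{j+1}$. By (5),

$$\deg P_j\le3m_{j-2},\qquad\|P_j\|_1\le e^{m_{j-2}}.$$

Consequently $|f_j|\le e^{4m_{j-2}}$ on $|x|\le2$, and (8) gives $\|f_j\|^2\le m_{j-2}^{4m_{j-2}}$.

*Value of the objective.* The function $\psi$ is $M$-Lipschitz and $q_{j+1}=e^{-20m_j}$. Hence

$$\mathcal E(af_j)\le2q_{j+1}Ma\,(1+e^{4m_{j-2}})\le e^{-15m_j}.$$

For $j\ge2$ we have $\lambda_j\le Mm_{j-2}^{-5m_{j-2}}$, and therefore

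$$\lambda_j\|af_j\|^2\le Ma^2m_{j-2}^{-m_{j-2}}\le e^{-15m_j}.$$

The bound $\lambda_1\|af_1\|^2\le e^{-15m_1}$ also holds, because $f_1$ does not depend on $m$. Thus

$$\mathcal E_\lambda(g_\lambda)\le2e^{-15m_j}\qquad\text{for all }\lambda\le\lambda_j. \tag{10}$$

*Small risk forces a mistake.* If $\mathcal E(g)\le e^{-14m_j}$, then $\psi(g(x))\le4(2m_j+1)e^{-13m_j}$ for every $x\in F_j$. Regularity of $\delta$ then gives $|g-a|\le e^{-6m_j}$ on $F_j$. By Lemma F, for $\lambda\ge\lambda_{j+1}$,

$$\|g\|\le M/\lambda\ \text{ and }\ \mathcal E(g)\le e^{-14m_j}\quad\Longrightarrow\quad g(z_j)>0. \tag{11}$$

*The algorithm.* Let $\lambda\ge T^{-\beta}$. If $\lambda\ge\lambda_1$, Lemma B applies, since $q_1\le c_1$ and $q_2\le c_1\lambda_1$. Proposition 2(a) with $r=c_0/\langle\lambda\rangle$ shows that $\bar g_{T+1}(z_0)>0$ with probability tending to one, uniformly in such $\lambda$. The excess error is then bounded below by a constant.

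Otherwise $\lambda\in[\lambda_{j+1},\lambda_j]$ for some $j\ge1$. Since $\lambda_j\ge1/T$, the definition of $\lambda_j$ gives

$$m_j\le C\log T/\log\log T$$

for large $T$. Hence $C/(\lambda T)\le CT^{\beta-1}\le e^{-15m_j}$ for large $T$, uniformly in $\lambda$. By (10) and Proposition 2(b), we get $\mathbb E\,\mathcal E(\bar g_{T+1})\le3e^{-15m_j}$.

We always have $\|\bar g_{T+1}\|\le M/\lambda$. So Markov's inequality and (11) show that $\bar g_{T+1}(z_j)>0$ with probability at least $\frac12$. By (4),

$$\mathbb E\,\mathcal R(\bar g_{T+1})-\mathcal R_*\ge\frac\delta4e^{-400m_j}\ge T^{-C/\log\log T}.$$

This proves (b).

### D.3 Part (c)

Keep the distribution, and use bandwidth $\sigma$ with $b(x)=e^{-|x|^2/(2\sigma^2)}$. Three estimates change. The terms of the sum in (8) gain a factor $\sigma^{2|\nu|}$, the bound (9) gains a factor $\sigma^{-n}$, and the factors $1/b(r)$ in (5) are now at most $e^{2/\sigma^2}$.

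These changes leave Lemma F and the bounds on $f_j$ valid for all $j$ beyond some $j_0(\sigma)\ge2$. So (10) and (11) hold for $j\ge j_0(\sigma)$. Every $\lambda\le\lambda_{j_0(\sigma)}$ lies in $[\lambda_{j+1},\lambda_j]$ for such a $j$, and $\|g_\lambda\|\le M/\lambda$. Therefore $g_\lambda(z_j)>0$, and (4) gives $\mathcal R(g_\lambda)>\mathcal R_*$. ∎
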